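# Sharp variance growth of some particle filters without a drift condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under multiplicative drift conditions, a number of particles proportional to the time horizon $n$ is known to suffice for likelihood estimation. We determine what replaces this rule for the bootstrap filter in two classes of models with a Gaussian random walk signal.

For a scalar walk observed through a symmetric, light-tailed binary link, such as the logistic or probit link, order $n\log n$ particles suffice for every observation record. If the data come from the model and $o(n\log n)$ particles are used, the ratio of estimated to true likelihood tends to zero in probability.

For a walk in $\mathbb R^d$ whose likelihood is constant outside a ball, and at most a fixed multiple of that constant inside it, the sufficient orders are $n\log n$, $n\log n\log\log n$ and $n^{d/2}$, for $d=1$, $d=2$ and $d\ge3$. Provided one observation counts against the ball and another counts strongly enough in its favour, these orders are sharp, and are also the worst-case orders of the filter's asymptotic variance.

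## 1. Introduction

Stability results for particle filters on noncompact spaces generally rely on the signal or the likelihood to confine the filter. Whiteley (2013) expressed this confinement as a multiplicative drift condition. Together with local regularity conditions, it yields a bounded asymptotic variance for the filter and a relative variance $O(n/N)$ for the likelihood estimate, when the number $N$ of particles exceeds a constant times $n$. Both bounds are uniform over observation records taking values in a prescribed set. His examples include logistic observations of an ergodic signal, and confining observations of a random walk.

The present work asks what survives when a random walk is combined with observations which do not confine it. Our examples satisfy all of Whiteley's conditions except the drift condition, and they show that both of his conclusions can then fail. Uniformity over records nevertheless survives at a larger cost, whose exact order we identify. The cost comes from returns of the signal after a long absence. Few particles remain near the place of return, and in dimensions one and two they occur in closely related clusters, which produces a further logarithmic loss.

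Section 2 introduces the setting and discusses earlier work. Section 3 states the results for the two classes of models. Section 4 gives the underlying estimates for Feynman–Kac formulas and their particle approximations, and Section 5 contains the remaining proofs.

## 2. Setting

### 2.1. Random walk signals and filtering

Throughout, $X_0\sim\mu:=\mathcal N(0,I_d)$ and $X_{n+1}=X_n+W_n$, with independent $\mathcal N(0,I_d)$ increments. The transition kernel is denoted by $M$. Given the signal, the observations are independent, and $Y_n$ has density $g(X_n,\cdot)>0$.

Unless stated otherwise, the record $(y_n)$ is deterministic. Set $G_p:=g(\cdot,y_p)$, which is bounded in all our models, and define
$$Q_pf:=G_{p-1}Mf,\qquad Q_{p,n}:=Q_{p+1}\cdots Q_n,\qquad Q_{n,n}:=\mathrm{Id},$$
$$\gamma_n:=\mu Q_{0,n},\qquad Z_n:=\gamma_n(1),\qquad \eta_n:=\frac{\gamma_n}{Z_n},\qquad h_{p,n}:=\frac{Z_p}{Z_n}Q_{p,n}1 .$$
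Thus $\eta_n$ is the prediction filter, $Z_n$ is the likelihood of $y_{0:n-1}$, and $\eta_p(h_{p,n})=1$. The Lebesgue density of $\gamma_n$ is also written $\gamma_n$.

We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $B_\rho$ for the closed ball of radius $\rho$ about the origin. The letter $c$ denotes a positive finite constant which may change between appearances. It may depend on the model and on any ball fixed in a statement, but never on $N$, the record or a time index. The notation $A\asymp A'$ means $A/c\le A'\le cA$.

### 2.2. The particle filter

Let $\mathcal F_p$ be generated by the particles up to time $p$. Given $\mathcal F_{p-1}$, the particles $\xi_p^1,\dots,\xi_p^N$ are independent with law $\Phi_p$, where
$$\Phi_0:=\mu,\qquad \Phi_p:=\frac{\eta^N_{p-1}Q_p}{\eta^N_{p-1}(G_{p-1})},\qquad \eta_p^N:=\frac1N\sum_{i=1}^N\delta_{\xi_p^i}.$$
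This is the bootstrap filter with multinomial resampling at every step. Define
$$Z_n^N:=\prod_{p<n}\eta_p^N(G_p),\qquad \gamma_n^N:=Z_n^N\eta_n^N,\qquad R_n:=Z_n^N/Z_n .$$
The variable $Z_p^N$ is $\mathcal F_{p-1}$-measurable, and
$$Z_p^N\Phi_p=\gamma_{p-1}^NQ_p,\qquad \mathbb E[\gamma_n^N(f)\mid\mathcal F_p]=\gamma_p^N(Q_{p,n}f),\qquad \mathbb E\gamma_n^N(f)=\gamma_n(f).\tag{1}$$

For bounded $\varphi$, the error $\sqrt N(\eta_n^N-\eta_n)(\varphi)$ is asymptotically normal as $N\to\infty$, with variance [Del Moral (2004), Proposition 9.4.2]
$$\sigma_n^2(\varphi)=\frac1{Z_n^2}\sum_{p=0}^nZ_p\,\gamma_p\big([Q_{p,n}(\varphi-\eta_n(\varphi))]^2\big).\tag{2}$$
Multiplying any $G_p$ by a positive constant changes none of $R_n$, $h_{p,n}$ and $\sigma_n^2$.

### 2.3. Existing results

Under strong mixing, time-uniform bounds go back to Del Moral and Guionnet (2001), and the linear relative variance bound to Cérou, Del Moral and Guyader (2011). Bérard, Del Moral and Doucet (2014) obtained a lognormal limit for $R_n$ when $N$ is proportional to $n$.

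On noncompact spaces, the closest results are those of Whiteley (2013) and, for time-homogeneous models, Whiteley, Kantas and Jasra (2012). Douc, Moulines and Olsson (2014) proved tightness of the asymptotic variances for stationary observations and confining likelihoods. Lindsten, Douc and Moulines (2015) gave superlinear particle numbers which suffice for particle Gibbs sampling, for signals with a stationary distribution. The recent nonasymptotic bounds of Del Moral and Gerber (2026) and Del Moral, Gerber and Jasra (2026) also use confinement, by the potentials or by a Lyapunov function.

Known lower bounds include those for growing dimension [Bickel, Li and Bengtsson (2008)], for the largest filtering error over time [Gerber (2025)], and bounds linear in the horizon for SMC samplers [Le Fay, Chopin and Vihola (2026)]. We know of no earlier result giving the orders found below.

Several of our tools are borrowed. The martingale decomposition in Lemma 3 is standard [Del Moral (2004)]. Lemma 1 is a discrete-time analogue of exterior heat kernel estimates [Grigor'yan and Saloff-Coste (2002)]. The excursion decomposition is that of pinning models [Giacomin (2007)], and Lemma 4 uses total positivity [Karlin (1968)]. Logarithmic clustering, and its study through a nonlinear recursion for hitting probabilities, are known for planar critical branching random walks [Lalley and Zheng (2011)]. Lemma 2 and Proposition 1 develop that idea for killed walks and for a population of fixed size.

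## 3. Summary of results for two classes of models

For $t\ge1$ let
$$r(t):=\begin{cases}\sqrt t,&d=1,\\ \log(et),&d=2,\\ 1,&d\ge3,\end{cases}\qquad\qquad \Lambda(n):=n^{d/2}\,r(n)\log\big(e\,r(n)\big).$$
In the three cases, $\Lambda(n)$ has order $n\log n$, $n\log n\log\log n$ and $n^{d/2}$. The ratio $\Lambda(n)/n$ increases to infinity.

### 3.1. Binary observations

**(B)** We have $d=1$, $y\in\{-1,1\}$ and $g(x,y)=F(yx)$. Here $F:\mathbb R\to(0,1)$ is nondecreasing, $F(-x)=1-F(x)$, and $F(-x)=O(x^{-5})$ as $x\to\infty$.

A *run* of $y_{0:n-1}$ is a maximal interval of indices $[s,t)$ on which the record is constant. It is *completed* if $t<n$. Writing $L_1,L_2,\dots$ for the run lengths, set
$$\Sigma(y):=\sum_jL_j\log(eL_j)\le n\log(en).$$

**Theorem 1.** *Assume (B).*

*(i) There is $c<\infty$ such that, for every $n\ge1$ and every record,*
$$N\ge c\,\Sigma(y)\quad\Longrightarrow\quad \mathbb E[(R_n-1)^2]\le\frac{c\,\Sigma(y)}N .$$

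*(ii) For each $\delta>0$ there is $c_\delta<\infty$ such that, if $N>n\ge c_\delta$ and the record has a completed run of length at least $\delta n$, then*
$$\mathbb E[(R_n-1)^2]\ge\frac{n\log n}{c_\delta N}.$$

*(iii) Suppose the observations are generated by the model, and let $N=N_n$. Then, in probability under the joint law of observations and particles,*
$$R_n\to1\ \text{ if }\ \frac{N_n}{n\log n}\to\infty,\qquad\qquad R_n\to0\ \text{ if }\ \frac{N_n}{n\log n}\to0 .$$

Thus no constant multiple of $n$ particles is adequate for the random walk logistic model, even on its own data.

### 3.2. Sensors of bounded range

Here $d\ge1$ is arbitrary, and records take values in a set $\mathsf Y_\star$.

**(L1)** There are a ball $C=B_{\rho_0}$ with $\rho_0\ge1$, and a constant $K$, with the following property. For each $y\in\mathsf Y_\star$, the function $g(\cdot,y)$ equals a constant $g_\infty(y)$ outside $C$, and is everywhere at most $Kg_\infty(y)$.

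Under (L1) we normalize the potentials to equal $1$ outside $C$. For lower bounds we also require:

**(L2)** There are $y_-,y_+\in\mathsf Y_\star$ whose normalized potentials satisfy $G_-\le1\le G_+$, with $G_-<1$ on a set of positive measure. Moreover, the operator $G_+^{1/2}MG_+^{1/2}$ on $L^2(\mathbb R^d)$ has norm $\lambda>1$.

For example, let $Y_n=H(X_n)+\zeta_n$ with standard normal noise, where $H:\mathbb R^d\to[0,1]$ is continuous, compactly supported and not identically zero. Take $\mathsf Y_\star=[-\bar y,\bar y]$. The normalized potentials are $\exp(yH-H^2/2)$, so (L1) holds. Condition (L2) holds with $y_-=0$ and $y_+=\bar y$ once $\bar y$ is large, as is seen by testing the operator on the indicator of a ball where $\inf H>0$.

**Theorem 2.** *Assume (L1). There is $c<\infty$ for which the following hold.*

*(i) For every $n\ge1$, every record in $\mathsf Y_\star$ and every bounded $\varphi$, we have $\sigma_n^2(\varphi)\le c\|\varphi\|^2\Lambda(n)$ and*
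$$N\ge c\Lambda(n)\quad\Longrightarrow\quad\mathbb E[(R_n-1)^2]\le\frac{c\Lambda(n)}N .$$

*(ii) Assume also (L2). Consider the record consisting of $t=\lfloor n/2\rfloor$ copies of $y_-$ followed by $n-t$ copies of $y_+$. Then*
$$N>n\ge c\quad\Longrightarrow\quad \mathbb E[(R_n-1)^2]\ge\frac{\Lambda(n)}{cN}.$$
*If $N_n=o(\Lambda(n))$, then $\min(R_t,R_n)\to0$ in probability. If in addition $N_n/n\to\infty$, then $R_n\to0$ in probability.*

*(iii) Assume also (L2). There is a bounded $\varphi$ such that $\sup_y\sigma_n^2(\varphi)\ge\Lambda(n)/c$ for all $n\ge c$, the supremum being over records in $\mathsf Y_\star$.*

**Remark 1.** With $V(x)=1+|x|$, both the models (B) and the example above satisfy conditions (H2)–(H5) of Whiteley (2013). Indeed, their potentials are bounded above and locally bounded below, uniformly in the observation, and $\mu$ and $M$ are Gaussian. Only his drift condition (H1) is missing.

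**Remark 2.** The theorems identify orders of growth. They do not give sharp constants, or the law of $R_n$ at the critical order. Other proposals and resampling schemes are not treated.

## 4. Estimates for Feynman–Kac formulas and particle approximations

### 4.1. Definitions

Set
$$\omega(x):=r(1+|x|^2),\qquad \tau_m:=\sum_{j=1}^m\frac1{j^{d/2}r(j)} .$$
We shall use the following elementary facts, valid for $s,t,m\ge1$:
$$r(2t)\le2r(t),\quad r(st)\le2\sqrt s\,r(t),\quad \sum_{j=1}^m\frac1{r(j)}\le\frac{cm}{r(m)},\quad \tau_m\asymp\log(e\,r(m)).\tag{3}$$
Splitting the sum at $L/2$ and applying (3) gives
$$\sum_{j=1}^{L-1}\frac{L^{d/2}r(L)^2}{r(L-j)\,j^{d/2}r(j)}\le c\Lambda(L).\tag{4}$$

We call $G:\mathbb R^d\to[0,1]$ a *killing function* in either of two cases:

- $G=1$ outside a ball, and $G<1$ on a set of positive measure;
- $d=1$ and $G=F$, with $F$ as in (B).

For such $G$, the operators $Qf:=G\,Mf$ and $Pf:=M(Gf)$ are adjoint with respect to Lebesgue measure. For $m\ge1$, let $k_m(x,x')$ be the symmetric density of $P^{m-1}M$. Put $\bar k_m(x):=\int k_m(x,x')\,dx'=P^{m-1}1(x)$.

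### 4.2. Killed walks and hitting probabilities

**Lemma 1.** *Let $G$ be a killing function.*

*(a) There is a function $\psi\asymp\omega$ such that $P\psi\le\psi$.*

*(b) For all $m\ge1$ and $x,x'\in\mathbb R^d$,*
$$\bar k_m(x)\le\frac{c\,\omega(x)}{r(m)},\qquad k_m(x,x')\le\frac{c\,\omega(x')}{m^{d/2}r(m)}\min\Big(1,\frac{\omega(x)}{r(m)}\Big).$$

*(c) For any ball $B$, all $m\ge1$ and $x,x'\in B$,*
$$\bar k_m(x)\ge\frac1{c\,r(m)},\qquad k_m(x,x')\ge\frac1{c\,m^{d/2}r(m)^2}.$$

*Proof.* See Section 5. ∎

In the next lemma, $u_m(x)$ is the probability that a killed branching random walk with Poisson offspring, started from $x$, occupies $B$ at time $m$. A first moment argument would give the bound without the factor $1/\tau_{m+1}$.

**Lemma 2.** *Let $G$ be a killing function and $B$ a ball. Define $u_0:=\mathbb I_B$ and $u_{m+1}:=1-\exp(-Qu_m)$. Then*
$$\int\omega\,u_m\,dx\le c/\tau_{m+1},\qquad m\ge0 .$$

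*Proof.* See Section 5. ∎

### 4.3. Variance bounds

For bounded $f>0$, write $\Gamma_q(f):=\gamma_q^N(f)/\gamma_q(f)$. In particular, $R_q=\Gamma_q(1)$.

**Lemma 3.** *Fix $q$ and $f$. Put $h_p:=Z_pQ_{p,q}f/\gamma_q(f)$ and $v_p:=\mathbb E[R_p^2\Phi_p(h_p^2)]$. Then $\operatorname{Var}\Gamma_q(f)\le N^{-1}\sum_{p=0}^qv_p$, and*
$$v_p\le\|h_p\|\,\|R_p\|_2\,\|\Gamma_q(f)\|_2.\tag{5}$$
*If $p\ge1$ and $Q_p(h_p^2)\le f'$ for a bounded function $f'$, then also*
$$v_p\le\frac{\gamma_{p-1}(f')}{Z_p}\,\|R_p\|_2\,\|\Gamma_{p-1}(f')\|_2.\tag{6}$$

*Proof.* By (1), the variables $R_p\eta_p^N(h_p)$ form a martingale ending at $\Gamma_q(f)$. Its increments $R_p(\eta_p^N-\Phi_p)(h_p)$ have variances at most $v_p/N$.

For (5), use $h_p^2\le\|h_p\|h_p$, the identity $R_p\Phi_p(h_p)=\mathbb E[\Gamma_q(f)\mid\mathcal F_{p-1}]$ and Cauchy–Schwarz. For (6), use instead $R_p\Phi_p(h_p^2)\le\gamma_{p-1}^N(f')/Z_p$. ∎

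Suppose that $\sum_{p=0}^q\|h_{p,q}\|\le S$ for every $q\le n$. By (5), the finite number $m_*:=\max_{q\le n}\mathbb E R_q^2$ satisfies $m_*-1\le Sm_*/N$. Hence
$$N\ge2S\quad\Longrightarrow\quad\mathbb E[(R_n-1)^2]\le2S/N.\tag{7}$$

For the opposite direction we use the expansion of Cérou, Del Moral and Guyader (2011), in the form given by Whiteley (2013), Theorem 4 and equation (27):
$$\mathbb E[(R_n-1)^2]=\sum_{\emptyset\ne I\subseteq\{0,\dots,n\}}(1-1/N)^{n+1-|I|}N^{-|I|}(\Upsilon_n^I-1).$$
Here $\Upsilon_n^I\ge0$ and $\Upsilon_n^{\{p\}}=\eta_p(h_{p,n}^2)$. The coefficients sum to at most $(n+1)/N$. Discarding $\Upsilon_n^I$ for $|I|>1$ gives
$$N>n\quad\Longrightarrow\quad N\,\mathbb E[(R_n-1)^2]\ge e^{-1}\sum_{p=0}^n\eta_p(h_{p,n}^2)-(n+1).\tag{8}$$

### 4.4. The cost of a return

Let $G$ be a killing function, let $4\le a\le t\le n$ be integers, and put $\theta:=Z_t/(a^{d/2}r(a))$. Consider the following conditions, with a constant $c_0$.

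**(R1)** $G_p=G$ for $t-a\le p<t$. Moreover, $\gamma_p\le c_0\theta\omega$ for $t-a/2\le p\le t$, and $\gamma_t\ge\theta/c_0$ on $B_1$.

**(R2)** The smoothing density $\pi:=\gamma_t\,Q_{t,n}1/Z_n$ satisfies $\pi\ge1/c_0$ on $B_1$, and $\int_{B_\rho^c}\pi\le c_0(1/\rho+1/a)$ for all $\rho\ge1$.

Informally, $a$ observations push the filter away from the origin, and later observations reveal that the signal was near the origin at time $t$.

**Proposition 1.** *Under (R1),*
$$J:=\sum_{0\le m\le a/2}\gamma_{t-m}\big([Q^m\mathbb I_{B_1}]^2\big)\ge\theta\tau_a/c.\tag{9}$$
*Under (R1) and (R2), for all $N\ge1$, $\varepsilon\in(0,1)$ and $\rho\ge1$,*
$$\sum_{p=0}^n\eta_p(h_{p,n}^2)\ge\Lambda(a)/c,\tag{10}$$
$$\mathbb P\big(\min(R_t,R_n)\ge\varepsilon\big)\le\frac1\varepsilon\Big[c_\rho\Big(\frac N{\Lambda(a)}+a^{-1/4}\Big)+\frac{c_0}\rho\Big].\tag{11}$$
*The constants depend only on $d$, $G$ and $c_0$, and $c_\rho$ also on $\rho$.*

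*Proof.* See Section 5. ∎

## 5. Proofs and auxiliary results

### Proofs for Section 4.2

**Proof of Lemma 1.** (a) For $d\ge3$, take $\psi=1$. For $d\le2$, choose a smooth $\psi_0\ge1$ which for large $|x|$ equals $|x|-1/|x|$ if $d=1$, and $\log|x|-1/|x|$ if $d=2$. Then $\psi_0\asymp\omega$. Its Laplacian is bounded, and is at most $-|x|^{-3}$ outside a ball. With $W$ standard normal,
$$M\psi_0(x)-\psi_0(x)=\frac12\int_0^1\mathbb E\,\Delta\psi_0(x+\sqrt sW)\,ds .\tag{12}$$
The contribution of that ball to (12) has Gaussian decay in $x$, so (12) is negative for large $|x|$. Hence $M\psi_0\le\psi_0+b\mathbb I_B$ for some ball $B$ and some $b>0$.

The function $1-P1=M(1-G)$ is continuous and positive, so $\mathbb I_B\le c(1-P1)$. By telescoping, $U:=\sum_{j\ge0}P^j\mathbb I_B\le c$. Since $PU=U-\mathbb I_B$, we may take $\psi:=\psi_0+bU$.

(b) Let $s_m:=P^m1$, which is nonincreasing in $m$. Fix $\varepsilon>0$ so small that $D:=\{|z|^2\le\varepsilon m\}$ satisfies $\|M^m\mathbb I_D\|\le1/4$ for all $m\ge1$. Outside $D$ we have $\psi\ge r(m)/c$. Therefore
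$$s_{2m}=P^{2m}\mathbb I_{D^c}+P^m(P^m\mathbb I_D)\le c\psi/r(m)+s_m/4 .$$
The numbers $a_j:=r(2^j)\|s_{2^j}/\psi\|$ thus satisfy $a_{j+1}\le c+a_j/2$, and are bounded. Monotonicity gives the bound on $\bar k_m$.

For $m\ge3$, write $m=m_1+m_2+m_3$ with each part at least $\lfloor m/3\rfloor$. Then
$$k_m(x,x')\le\bar k_{m_1}(x)\,(2\pi m_2)^{-d/2}\,\bar k_{m_3}(x'),$$
and the second bound follows, since also $\bar k_{m_1}\le1$. For $m\le2$, use $k_m\le1$.

(c) We first find a continuous $\phi$, not identically zero, with $0\le\phi\le c\omega$ and $GM\phi\ge\phi$. If $G=1$ outside $B_\rho$, take the positive part of $|x|-\rho$, $\log(|x|/\rho)$ or $1-(\rho/|x|)^{d-2}$, for $d=1$, $d=2$ or $d\ge3$. This function is subharmonic and vanishes wherever $G\neq1$.

If $G=F$, take the convex function $\phi(x):=(x+1/x-\rho-1/\rho)\mathbb I\{x\ge\rho\}$, with $\rho\ge1$. For $x\ge\rho$, convexity and Taylor's formula on the event $\{0\le W\le1\}$ give
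$$M\phi(x)-\phi(x)\ge(x+1)^{-3}\,\mathbb E[W^2;\,0\le W\le1].$$
On the other hand, $F(-x)\phi(x)\le xF(-x)=O(x^{-4})$. For $\rho$ large we thus have $F\,(M\phi-\phi)\ge(1-F)\phi$, as required.

Now $f:=M\phi$ is continuous and positive, with $f\le c\omega$ and $Pf\ge f$. Hence $P^mf\ge1/c$ on $B$. Iterating $P(|\cdot|^2)\le|\cdot|^2+d$ and using (b) and (3),
$$P^m(|\cdot|^2)(x)\le|x|^2+d\sum_{j<m}s_j(x)\le cm/r(m),\qquad x\in B.$$
Let $D_m:=\{|z|^2\le bm\}$, with $b\ge1$. By (3), outside $D_m$ we have $f(z)\le c\,b^{-1/2}r(m)|z|^2/m$. So $P^m(f\mathbb I_{D_m^c})\le cb^{-1/2}$ on $B$. Fix $b$ large enough that $P^m(f\mathbb I_{D_m})\ge1/c$ on $B$. As $f\le c\,r(m)$ on $D_m$,
$$P^m\mathbb I_{D_m}\ge\frac1{c\,r(m)}\quad\text{on }B.\tag{13}$$
This implies the lower bound on $\bar k_m$.

Enlarge $B$ so that $\nu:=G\mathbb I_B$ has positive integral, and put
$$I_m:=\iint\nu(x)k_m(x,x')\nu(x')\,dx\,dx'=\big\langle M^{1/2}\nu,\,(M^{1/2}GM^{1/2})^{m-1}M^{1/2}\nu\big\rangle .$$
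The operator $M^{1/2}GM^{1/2}$ is a nonnegative self-adjoint contraction, so $I_m$ is nonincreasing. By Cauchy–Schwarz and (13),
$$I_m\ge I_{2m}=\int G(z)\Big(\int\nu(x)k_m(x,z)\,dx\Big)^2dz\ge\frac1{|D_m|}\Big(\int\nu\,P^m\mathbb I_{D_m}\Big)^2\ge\frac1{c\,m^{d/2}r(m)^2}.$$
Finally, $k_{m+2}\ge(\inf_{B\times B}k_1)^2I_m$ on $B\times B$, while $k_1$ and $k_2$ are bounded below there. ∎

**Proof of Lemma 2.** Put $A_m:=\int\psi u_m$. Since $Qu_{m-1}=-\log(1-u_m)\ge u_m+u_m^2/2$ and $P\psi\le\psi$,
$$A_{m-1}-A_m\ge\frac12\int\psi u_m^2.\tag{14}$$
In particular $A_m\le A_0$. This settles the case $d\ge3$, where $\tau_m$ is bounded.

Let $d\le2$. Set $\Theta(x):=(1+|x|^2)\omega(x)$ and $S_m:=\int\Theta u_m$. We have $\Delta\Theta\le c\omega$, so the identity (12), applied to $\Theta$, gives $M\Theta\le\Theta+c\omega$. As $u_{m+1}\le Qu_m$, it follows that
$$S_{m+1}\le S_m+cA_m.\tag{15}$$

Define $m_k:=\inf\{m\ge1:A_m\le2^{-k}A_0\}$, so that $m_0=1$. Suppose that $m_k<\infty$, and consider an index with
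$$2^km_k<m<m_{k+1}.\tag{16}$$
By (15), $S_m\le cA_0(m_k+2^{-k}m)\le cmA_m$. So for a large constant $b$, independent of $k$ and $m$, the set $D:=\{1+|x|^2\le bm\}$ carries at least half of the integral $A_m$. Also $\int_D\psi\le cm^{d/2}r(m)$. Cauchy–Schwarz and (14) now yield
$$A_{m-1}-A_m\ge\frac{A_m^2}{c\,m^{d/2}r(m)}\ge\frac{4^{-k}}c(\tau_m-\tau_{m-1}).$$

Over the indices (16), the left side sums to at most $2^{-k}A_0$. Hence $\tau$ increases by at most $c2^k$ over these indices. Since $\tau_m\to\infty$, we obtain $m_{k+1}<\infty$.

As $\tau_m-\tau_{m-1}\le1/m$, the other indices in $(m_k,m_{k+1}]$ contribute at most $k+1$. Thus $\tau_{m_{k+1}}\le\tau_{m_k}+c2^k$, and so $\tau_{m_{k+1}}\le c2^k$. For $m_k\le m<m_{k+1}$ we conclude that $A_m\le2^{-k}A_0\le c/\tau_m$. This covers every $m\ge1$ with $A_m>0$. The lemma follows because $\tau_{m+1}\le2\tau_m$, $\tau_1=1$ and $\psi\asymp\omega$. ∎

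### Proof for Section 4.4

**Proof of Proposition 1.** Let $u_m$ be as in Lemma 2, with $B=B_\rho$. That lemma and (R1) give
$$\gamma_{t-\ell}(u_\ell)\le c_\rho\theta/\tau_{\ell+1},\qquad 0\le\ell\le a/2.\tag{17}$$

*Proof of (9).* Take $\rho=1$ and $\ell=\lfloor a/2\rfloor$. For $\kappa\in(0,1]$, let $u_m^\kappa$ follow the same recursion, started from $\kappa\mathbb I_{B_1}$. Then $u_m^\kappa\le\min(u_m,\kappa Q^m\mathbb I_{B_1})$, and
$$u_m^\kappa\ge Qu_{m-1}^\kappa-\tfrac12\kappa^2[Q^m\mathbb I_{B_1}]^2 .$$
Integrate against $\gamma_{t-m}$, use $\gamma_{t-m}Q=\gamma_{t-m+1}$, and sum over $1\le m\le\ell$. By (17) and (R1), there is a constant $c_1$ such that
$$\kappa\gamma_t(B_1)-\tfrac12\kappa^2J\le\gamma_{t-\ell}(u_\ell)\le c_1\gamma_t(B_1)/\tau_a .$$
If $2c_1/\tau_a\le1$, choosing this value for $\kappa$ gives $J\ge\gamma_t(B_1)\tau_a/(2c_1)$. Otherwise the term $m=0$ of $J$ gives the same bound. This proves (9).

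*Proof of (10).* By (R1) and (R2), $Q_{t,n}1\ge Z_n/(c\theta)$ on $B_1$. Also $Z_{t-m}\ge Z_t$ for $m\le a$, because $G\le1$. Therefore
$$\sum_p\eta_p(h_{p,n}^2)\ge\frac{Z_tJ}{c\theta^2}\ge\frac{a^{d/2}r(a)\tau_a}c ,$$
and (3) gives (10).

*Proof of (11).* Fix an integer $0\le\ell\le a/2$. For $t-\ell\le p\le t$, define
$$s_p:=\frac{Z_p^N}{\varepsilon Z_t},\qquad E_p:=\{s_p\ge1\},\qquad U_p:=1-\prod_{i=1}^N\big(1-u_{t-p}(\xi_p^i)\big)^{s_p}.$$
Then $E_t=\{R_t\ge\varepsilon\}$, and $U_t$ is the indicator of $\{\eta_t^N(B_\rho)>0\}$.

Let $p>t-\ell$. We have $E_p\in\mathcal F_{p-1}$ and $E_p\subseteq E_{p-1}$. Conditional independence gives
$$\mathbb E[U_p\mid\mathcal F_{p-1}]=1-(1-b)^N,\qquad b:=\Phi_p\big(1-(1-u_{t-p})^{s_p}\big).$$
On $E_p$, Bernoulli's inequality and (1) show that
$$Nb\le Ns_p\Phi_p(u_{t-p})=s_{p-1}\sum_{i=1}^NQu_{t-p}(\xi_{p-1}^i)=-\log(1-U_{p-1}).$$
Recall that $e^{-x}-(1-x/N)^N\le x^2e^{-x}/N\le1/N$ for $0\le x\le N$. It follows that
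$$\mathbb E[U_p;E_p]\le\mathbb E[U_{p-1};E_{p-1}]+1/N .$$

On $E_{t-\ell}$ we also have $U_{t-\ell}\le N\gamma_{t-\ell}^N(u_\ell)/(\varepsilon Z_t)$. Iterating, and using (1) and (17),
$$\mathbb P\big(R_t\ge\varepsilon,\ \eta_t^N(B_\rho)>0\big)\le\frac{c_\rho N}{\varepsilon\,a^{d/2}r(a)\,\tau_{\ell+1}}+\frac\ell N .$$
If $N\le\sqrt a$, take $\ell=0$ and use $a^{d/2}r(a)\ge a$. Otherwise take $\ell=\lfloor a^{1/4}\rfloor$, for which $\tau_{\ell+1}\ge\tau_a/c$ by (3). In either case the right side is at most $\varepsilon^{-1}c_\rho(N/\Lambda(a)+a^{-1/4})$.

It remains to treat the event that $B_\rho$ contains no particle. By (1) and (R2),
$$\mathbb E\big[R_n;\ \eta_t^N(B_\rho)=0\big]\le\frac{\mathbb E\,\gamma_t^N(\mathbb I_{B_\rho^c}Q_{t,n}1)}{Z_n}=\int_{B_\rho^c}\pi\le c_0\Big(\frac1\rho+\frac1a\Big).$$
Markov's inequality completes the proof. ∎

### Proofs for Section 3.1

Here $\omega(x)=(1+x^2)^{1/2}$, and $k_m$ refers to $G=F$. The reflection $(x,y)\mapsto(-x,-y)$ preserves the model, so any given run may be assumed to have the value $+1$.

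Write $\check F(x):=F(-x)$. Since $1+|x|\le(1+x^-)(1+z^+)(1+|x-z|)$, condition (B) implies $F(x)\check F(z)\le c\,\omega(x)^{-5}(1+|x-z|)^5$. Also $\omega(z)\le c\,\omega(x)(1+|x-z|)$. Hence
$$F\cdot M(\check F\omega^2)\le c\,\omega^{-3}.\tag{18}$$

Fix $q\ge1$ and $f\in\{1,\omega^{-3}\}$. Put $\beta_p:=Q_{p,q}f$. For $p<q$, put $\hat\beta_p:=M\beta_{p+1}$, so that $\beta_p=G_p\hat\beta_p$.

**Lemma 4.** *If $w$ is any of the functions $\gamma_p$ or $\hat\beta_p$, then $w(x)\le c\,\omega(x)w(x')$ for all $x\in\mathbb R$ and $x'\in B_1$.*

*Proof.* Let $w^+$ be the corresponding function for the record identically equal to $+1$. Then $\gamma_p^+=k_{p+1}(0,\cdot)$ and $\hat\beta_p^+=\int k_{q-p}(\cdot,z)f(z)\,dz$. Lemma 1 gives the inequality for $w^+$.

We claim that $w/w^+$ is nonincreasing. This ratio equals $1$ for $\gamma_0$ and for $\hat\beta_{q-1}$, and both families evolve by maps $w\mapsto M(G_pw)$. The value of $M(G_pw)/M(Fw^+)$ at $x$ is the mean of $(G_p/F)(w/w^+)$ under the density proportional to $e^{xz-z^2/2}F(z)w^+(z)$. These densities increase stochastically with $x$, and $G_p/F$ is nonincreasing. The claim follows by induction.

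For $x\ge x'$ we obtain $w(x)/w(x')\le w^+(x)/w^+(x')\le c\,\omega(x)$. The case $x<x'$ follows by reflection, as $f$ is even. ∎

**Proof of Theorem 1.** (i) Let $m_*$ be the maximum of $\mathbb E[\Gamma_q(f)^2]$ over $0\le q\le n$ and $f\in\{1,\omega^{-3}\}$. Then $1\le m_*<\infty$. We shall show that, in the notation of Lemma 3,
$$\sum_{p=0}^qv_p\le c\,\Sigma(y)\,m_*\tag{19}$$
for every such pair $(q,f)$. This gives $m_*-1\le c\Sigma(y)m_*/N$, and hence (i).

The case $q=0$ is immediate. For $q\ge1$, Lemma 4 gives $h_0\le c\omega$, so $v_0\le c$. Let $[s,t)$ be a run of $y_{0:q-1}$ with value $+1$, and put $L:=t-s$. It suffices to prove that
$$\sum_{s<p\le t}v_p\le cL\log(eL)\,m_* .$$

There is $\alpha>0$ such that
$$\alpha\,\mathbb I_{B_1}/c\le\gamma_sG_s\le c\,\alpha\,\omega^{-3}.\tag{20}$$
Indeed, if $s=0$, take $\alpha=1$. Otherwise $\gamma_s=M(\check F\gamma_{s-1})$, and (20) holds with $\alpha=\gamma_{s-1}(0)$, by Lemma 4 and (18).

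For $s<p\le t$ we have $\gamma_p=\int(\gamma_sG_s)(x)\,k_{p-s}(x,\cdot)\,dx$. Lemma 1 therefore yields
$$\frac{\alpha\,\mathbb I_{B_1}}{c\,(p-s)^{3/2}}\le\gamma_p\le\frac{c\,\alpha\,\omega}{(p-s)^{3/2}},\qquad Z_p\asymp\frac\alpha{(p-s)^{1/2}}.\tag{21}$$

Suppose first that $t=q$ and $f=1$. Then $\|h_p\|\le Z_p/Z_q\le c(L/(p-s))^{1/2}$. These bounds sum to at most $cL$, and (5) applies.

In all other cases there is $b>0$ such that
$$\beta_t\ge b\,\mathbb I_{B_1}/c,\qquad \beta_{t-1}\le c\,b\,\omega^{-3},\qquad Q_t(\beta_t^2)\le c\,b^2\omega^{-3}.\tag{22}$$
If $t=q$ and $f=\omega^{-3}$, take $b=1$. If $t<q$, then $\beta_t=\check F\hat\beta_t$, and we take $b=\hat\beta_t(0)$, again using Lemma 4 and (18).

By (21) and (22), $\gamma_q(f)=\gamma_t(\beta_t)\ge\alpha bL^{-3/2}/c$. For $s<p<t-1$ we have $\beta_p=F\int k_{t-1-p}(\cdot,z)\beta_{t-1}(z)\,dz$. So Lemma 1(b) and (22) give $\|\beta_p\|\le cb/(t-p)$ for all $s<p<t$. By (4),
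$$\sum_{s<p<t}\|h_p\|\le c\sum_{s<p<t}\frac{L^{3/2}}{(p-s)^{1/2}(t-p)}\le cL\log(eL),$$
and (5) deals with these indices.

For $p=t$, apply (6) with $f':=c\,(bZ_t/\gamma_q(f))^2\omega^{-3}$. Since $\beta_{t-1}\ge b/c$ on $B_1$, Lemma 4 shows that
$$b\,\gamma_{t-1}(\omega^{-3})\le c\,b\,\gamma_{t-1}(B_1)\le c\,\gamma_q(f).$$
Hence $\gamma_{t-1}(f')/Z_t\le cbZ_t/\gamma_q(f)\le cL$, and $v_t\le cLm_*$. This proves (19).

(ii) Take $q=n$ and $f=1$. Let $[s,t)$ be a completed run of length $a\ge4$, with value $+1$. Then (21) gives (R1).

The density $\pi$ is proportional to $\gamma_tG_t\hat\beta_t$. Apply (20) to the run starting at $t$, and Lemma 4 to $\hat\beta_t$. After normalization we obtain $\mathbb I_{B_1}/c\le\pi\le c\,\omega^{-2}$, which gives (R2).

Thus Proposition 1 applies to every completed run of length at least $4$, with $c_0$ depending only on $F$. Part (ii) follows from (8) and (10).

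(iii) The first assertion follows from (i). For the second, we begin by showing that long completed runs are typical.

Let $O_\delta$ be the set of continuous paths on $[0,1]$ which exceed $\delta$ throughout a closed interval of length $2\delta$, and later take a value below $-\delta$. These sets are open, and their Wiener measure tends to $1$ as $\delta\downarrow0$. Moreover,
$$\mathbb P\big(|X_p|>\delta\sqrt n\text{ and }Y_p\ne\operatorname{sign}X_p\text{ for some }p<n\big)\le nF(-\delta\sqrt n)\to0 .$$
Donsker's theorem therefore gives
$$\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \mathbb P\big(Y_{0:n-1}\text{ has a completed run of length at least }\delta n\big)=1 .$$
Condition on such a record and apply (11). Let $n\to\infty$, then $\rho\to\infty$, and then $\delta\downarrow0$. Since $N_n=o(n\log n)$, we obtain
$$\min_{p\le n}R_p\to0\quad\text{in probability}.\tag{23}$$

Let $\mathcal G_p$ be generated by $Y_{0:p-1}$ and the particles up to time $p$. These particles are functions of $Y_{0:p-1}$ and independent randomness, so $\mathbb P(Y_p=y\mid\mathcal G_p)=\eta_p(g(\cdot,y))$. Consequently,
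$$\mathbb E[R_{p+1}\mid\mathcal G_p]=R_p\sum_{y=\pm1}\eta_p(g(\cdot,y))\,\frac{\eta_p^N(g(\cdot,y))}{\eta_p(g(\cdot,y))}=R_p .$$
Apply optional stopping to this nonnegative martingale at the first time it falls below $\varepsilon$. This gives
$$\mathbb P\Big(R_n>\sqrt\varepsilon,\ \min_{p\le n}R_p<\varepsilon\Big)\le\sqrt\varepsilon .$$
Together with (23), this proves (iii). ∎

### Proof for Section 3.2

**Proof of Theorem 2.** (i) Let $k_m$ refer to the killing function $\mathbb I_{C^c}$. Put $\nu_{-1}:=\delta_0$, and for $0\le p<n$ put
$$\nu_p(dx):=\mathbb I_C(x)G_p(x)\gamma_p(dx),\qquad \beta_p:=Q_{p,n}1,\qquad b_p:=\int_C\beta_p .$$

Weight the law of the signal by $\prod_{p<n}G_p(X_p)/Z_n$. Under the resulting probability measure, let $\chi(s,t)$ be the probability that $s<t$ are consecutive elements of
$$\{-1,n\}\cup\{0\le p<n:X_p\in C\}.$$
The gaps between consecutive elements add up to $n+1$, so
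$$\sum_{s<t}\chi(s,t)(t-s)=n+1.\tag{24}$$

All potentials equal $1$ outside $C$. Hence Lemma 1(c) gives, for $t<n$,
$$Z_n\chi(s,t)=\int\nu_s(dx)\int_Ck_{t-s}(x,z)\beta_t(z)\,dz\ge\frac{\nu_s(1)\,b_t}{c\,(t-s)^{d/2}r(t-s)^2},$$
and also
$$Z_n\chi(s,n)=\nu_s(\bar k_{n-s})\ge\frac{\nu_s(1)}{c\,r(n-s)} .$$

Fix $0\le p<n$. Decompose $Z_p$ according to the last visit to $C$ before $p$, and $\beta_p$ according to the first visit after $p$. By Lemma 1(b),
$$Z_p=\sum_{s<p}\nu_s(\bar k_{p-s})\le c\sum_{s<p}\frac{\nu_s(1)}{r(p-s)},\qquad \|\beta_p\|\le K\Big(1+c\sum_{p<t<n}\frac{b_t}{(t-p)^{d/2}r(t-p)}\Big).$$
Multiplying these bounds and dividing by $Z_n$ yields
$$\|h_{p,n}\|\le c\sum_{s<p}\chi(s,n)\frac{r(n-s)}{r(p-s)}+c\sum_{s<p<t<n}\chi(s,t)\frac{(t-s)^{d/2}r(t-s)^2}{r(p-s)\,(t-p)^{d/2}r(t-p)} .$$
Sum over $p$ using (3) and (4). Then use (24) and the monotonicity of $\Lambda(L)/L$:
$$\sum_{p=0}^n\|h_{p,n}\|\le1+c\sum_{s<t}\chi(s,t)\Lambda(t-s)\le1+c\Lambda(n+1)\le c\Lambda(n).$$

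This holds at every horizon, so (7) gives the relative variance bound. By (2) and $\eta_p(h_{p,n})=1$, we also have $\sigma_n^2(\varphi)\le4\|\varphi\|^2\sum_p\|h_{p,n}\|$. This proves (i).

*Preparation for (ii) and (iii).* Let $Q_+:=G_+M$ and $w:=G_+-1$. The nonnegative self-adjoint operator $G_+^{1/2}MG_+^{1/2}$ differs from $M$ by a Hilbert–Schmidt operator. Its essential spectrum is therefore $[0,1]$, and $\lambda$ is an eigenvalue. By the variational principle there is a nonnegative eigenfunction.

Multiplying this eigenfunction by $G_+^{1/2}$ gives $\varphi\in L^2(\mathbb R^d)$ with $Q_+\varphi=\lambda\varphi$. As $M\varphi$ is bounded, continuous and positive, $\varphi$ is bounded, and is bounded away from zero on $C$. Normalize it so that $\|\varphi\|=1$.

The eigenvalue equation implies $\varphi=\sum_{j\ge0}\lambda^{-j-1}M^j(wM\varphi)$. Choose $\varsigma>0$ with $\mathbb Ee^{\varsigma|W|}<\lambda$. Since $M^j\mathbb I_C(x)\le ce^{-\varsigma|x|}(\mathbb Ee^{\varsigma|W|})^j$, we find
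$$\varphi(x)\le ce^{-\varsigma|x|}.\tag{25}$$
Next, $Q_+^l1=1+\sum_{j<l}Q_+^jw$, where $0\le w\le c\varphi$. Also $Q_+^l1\ge Q_+^l\varphi=\lambda^l\varphi$. Therefore
$$Q_+^l1\asymp1+\lambda^l\varphi,\qquad l\ge0.\tag{26}$$

Consider a record of $t\ge4$ copies of $y_-$ followed by $l=n-t$ copies of $y_+$. From now on, $Q$ and $k_m$ refer to the killing function $G_-$. For $p\le t$ we have $\gamma_p=k_{p+1}(0,\cdot)$. By Lemma 1, $Z_p\asymp1/r(p+1)$ for such $p$, and (R1) holds with $a=t$. By (25) and (26),
$$\gamma_t(\varphi)\asymp\theta,\qquad Z_n\asymp Z_t+\lambda^l\theta.\tag{27}$$

(ii) With $t=\lfloor n/2\rfloor$, we have $\lambda^l\theta\ge tZ_t$ for large $n$. Then (25)–(27) show that $\pi\ge1/c$ on $B_1$, and that
$$\int_{B_\rho^c}\pi\le\frac ct+c\int_{B_\rho^c}\omega(x)e^{-\varsigma|x|}\,dx\le\frac ct+\frac c\rho .$$
So (R2) holds. The variance bound follows from (8) and (10). The convergence of $\min(R_t,R_n)$ follows from (11), on letting $n\to\infty$ and then $\rho\to\infty$.

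For $p\le q\le t$ we have $\|h_{p,q}\|\le Z_p/Z_q\le c\,r(q+1)/r(p+1)$. By (3) and (7), $R_t\to1$ in probability whenever $N_n/n\to\infty$. In that case $\min(R_t,R_n)\to0$ forces $R_n\to0$.

(iii) Let $\kappa\in(0,1)$. For large $n$, let $l$ be the largest integer with $\lambda^l\le\kappa n^{d/2}r(n)$, and put $t:=n-l\ge n/2$. By (27), with constants independent of $\kappa$,
$$Z_n\asymp Z_t,\qquad \eta_n(\varphi)=\lambda^l\gamma_t(\varphi)/Z_n\le c\kappa .$$
Using (26), fix $\kappa$ so small that
$$Q_{t,n}(\varphi-\eta_n(\varphi))\ge\lambda^l\varphi-c\kappa(1+\lambda^l\varphi)\ge\tfrac12\lambda^l\varphi-1 .$$
Apply $Q^m$ for $m\le t/2$, noting that $Q^m1\le1$. Since $z\ge b-1$ and $b\ge0$ imply $z^2\ge b^2/2-1$, we obtain
$$\big[Q_{t-m,n}(\varphi-\eta_n(\varphi))\big]^2\ge\tfrac18\lambda^{2l}[Q^m\varphi]^2-1 .$$

For these $m$ we have $Z_{t-m}\asymp Z_t\asymp Z_n$. Also $\varphi\ge\mathbb I_{B_1}/c$ and $\lambda^l\asymp n^{d/2}r(n)$. Substituting in (2) and applying (9),
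$$\sigma_n^2(\varphi)\ge\frac{\lambda^{2l}\theta\tau_t}{cZ_t}-cn\ge\frac{\Lambda(n)}c-cn .$$
As $\Lambda(n)/n\to\infty$, the proof is complete. ∎

## References

Bérard, J., Del Moral, P. and Doucet, A. (2014). A lognormal central limit theorem for particle approximations of normalizing constants. *Electron. J. Probab.* **19**.

Bickel, P., Li, B. and Bengtsson, T. (2008). Sharp failure rates for the bootstrap particle filter in high dimensions. arXiv:0805.3287.

Cérou, F., Del Moral, P. and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* **47**.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Del Moral, P. and Gerber, M. (2026). A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.

Del Moral, P., Gerber, M. and Jasra, A. (2026). A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models. arXiv:2612.36283.

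Del Moral, P. and Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* **37**.

Douc, R., Moulines, E. and Olsson, J. (2014). Long-term stability of sequential Monte Carlo methods under verifiable conditions. *Ann. Appl. Probab.* **24** 1767–1802.

Gerber, M. (2025). Safety of particle filters: Some results on the time evolution of particle filter estimates. arXiv:2503.21334.

Giacomin, G. (2007). *Random Polymer Models*. Imperial College Press.

Grigor'yan, A. and Saloff-Coste, L. (2002). Dirichlet heat kernel in the exterior of a compact set. *Comm. Pure Appl. Math.* **55**.

Karlin, S. (1968). *Total Positivity*. Stanford Univ. Press.

Lalley, S. P. and Zheng, X. (2011). Occupation statistics of critical branching random walks in two or higher dimensions. *Ann. Probab.* **39**.

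Le Fay, Y., Chopin, N. and Vihola, M. (2026). On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.

Lindsten, F., Douc, R. and Moulines, E. (2015). Uniform ergodicity of the particle Gibbs sampler. *Scand. J. Stat.* **42**.

Whiteley, N. (2013). Stability properties of some particle filters. *Ann. Appl. Probab.* **23** 2500–2537.

Whiteley, N., Kantas, N. and Jasra, A. (2012). Linear variance bounds for particle approximations of time-homogeneous Feynman–Kac formulae. *Stochastic Process. Appl.* **122**.
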